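\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\p}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}[1]{\,\mathrm{d}#1}
\newcommand{\LL}[1]{\mathbf{L}^{#1}}
\newcommand{\HH}[1]{\mathbf{H}^{#1}}
\newcommand{\Ck}[1]{\mathbf{C}^{#1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
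\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\textbf{A Sharp Uniqueness Threshold for the Isaacs Equations of a Mixed ODE-PDE Game}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Garavello, Rossi and Sylla studied a zero-sum vaccination game driven by a transport
equation coupled with an ODE. They showed that its lower and upper values solve two
Hamilton-Jacobi-Isaacs equations in the viscosity sense, with test functions of class
$\Ck1$ on $\LL2\times\R$ and contact points in $\HH1\times\R$. We study uniqueness for
these equations on the set of nonnegative states, under the same assumptions and for
every positive discount rate.

We consider weakly sequentially continuous functions that are bounded when the total
population is bounded, and locally $\nu$-H\"older in the susceptible density for the
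$\HH{-s}$ norm, with $0\le s\le1$ and $0<\nu\le1$. The comparison principle holds in this
class if and only if $\nu(1+s)>1$. Otherwise there is a continuum of solutions. The two
values lie in the class with $\nu=1$ and $0<s<1/2$. They are therefore the unique
solutions there, and the game has a value under the Isaacs condition.
\end{abstract}

\section{Introduction}

This paper concerns the differential game introduced by Garavello, Rossi and Sylla
in~\cite{GRS} to describe the competition between a health authority and anti-vaccination
groups. The susceptible individuals have density $S(t,\xi)$, where $\xi\in[0,1]$ measures
their inclination to be vaccinated, and $I(t)$ is the amount of infected individuals.
These unknowns obey
\begin{equation}\label{eq:system}
\left\{
\begin{aligned}
\p_tS+\p_\xi\big(g(\xi,u_1,u_2)S\big)&=-\big(f(\xi)+\alpha(I)\big)S,
 &&t>0,\ \xi\in(0,1),\\
\dot I&=-\beta I+\alpha(I)\int_0^1S(t,\xi)\dd\xi, &&t>0.
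\end{aligned}
\right.
\end{equation}
Here $f$, $\alpha$ and $\beta$ are the vaccination, infection and removal rates. The first
player chooses $u_1$ to minimize a discounted cost, and the second chooses $u_2$ to
maximize it.

The main theorem of~\cite{GRS} states that the lower value $V$ and the upper value $U$ are
viscosity solutions of the corresponding Isaacs equations. No uniqueness result is given
there, and for this reason the existence of a value is left open. The difficulty is that
the Hamiltonians contain the term $\scal{\p_\xi(gS)}{p}_{\LL2}$, so the equations are tested
only at points with $S\in\HH1$, while the test functions must be differentiable on $\LL2$.
In particular the $\HH1$ norm cannot be used to produce admissible contact points.

We keep the assumptions and the test functions of~\cite{GRS}, and work on the nonnegative
states, where the game is defined. For $0\le s\le1$ and $0<\nu\le1$ we introduce a class
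$\cC_{s,\nu}$ of functions that are weakly sequentially continuous, bounded when the total
population is bounded, and locally $\nu$-H\"older in $S$ for the $\HH{-s}$ norm
(Definition~\ref{def:class}). We prove the following.
\begin{itemize}
\item The comparison principle holds in $\cC_{s,\nu}$ if and only if $\nu(1+s)>1$. When
$\nu(1+s)\le1$, each equation has a continuum of solutions in $\cC_{s,\nu}$. In particular,
Lipschitz continuity in $\LL2$ is not enough for uniqueness.
\item For every positive discount rate and every $0<s<1/2$, the functions $V$ and $U$
belong to $\cC_{s,1}$. They are the only solutions of their equations in this class.
\item The game has a value under the Isaacs condition, for instance when $g$ is affine in
the controls. Without that condition it may have none.
\end{itemize}
There are two main new tools. The first is a convex $\Ck1$ function on $\LL2$, with
arbitrarily small gradient, which forces maximum points into $\HH1$ and is almost conserved
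by the transport (Lemma~\ref{lem:penalty}). It is built from the distances to a sequence of
$\HH1$ balls, through an induction that closes when $\nu(1+s)>1$. The second is a stability
estimate for~\eqref{eq:system} with subexponential growth in time, valid when the initial
amount of infected individuals is bounded below. Thanks to it, the discount rate need not
be large.

The link between differential games and viscosity solutions goes back to Evans and
Souganidis~\cite{ES}; see also~\cite[Chapter~VIII]{BCD}. The closest uniqueness results are
those of Bagagiolo, Capuani and Marzufero~\cite{BCM1,BCM2}. They use the same $\LL2$
duality for finite horizon games driven by continuity equations, but pose the Isaacs
equation on a compact invariant set, on which contact points always exist. For games and
Hamilton-Jacobi equations on spaces of measures, with other notions of solution,
see~\cite{CQ,DJS,EHLT}. There, contact points are not required to have an $\HH1$ density.

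Several known ideas enter the proofs. Doubling the variables in a weak norm, with a radial
penalization, is due to Crandall and Lions~\cite{CL}; see~\cite{KSS} for games in Hilbert
spaces and~\cite{SY} for negative Sobolev norms on measures. Penalizing to move maximum
points to regular densities appears, with the entropy, in~\cite{DS}. Exact penalization by
a nonsmooth distance function is classical~\cite{Clarke}. Our counterexample is modelled
on the use of distance functions to prevent Fr\'echet differentiability on $\sigma$-porous
sets; see~\cite{LPT}.

Section~\ref{sec:framework} fixes the setting and states the results. All proofs are
collected in Section~\ref{sec:proofs}.

\section{General framework}\label{sec:framework}

\subsection{Basic definitions and assumptions}

Let $\R^+=[0,\infty)$ and fix $\beta,\kappa,\theta,M_1,M_2>0$. The controls belong to
$\cU_i=\LL\infty((0,\infty);[0,M_i])$, and we write $u=(u_1,u_2)$. The following hypotheses
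are those of~\cite{GRS}. They are in force throughout.
\begin{description}
\item[($\alpha$)] $\alpha:\R^+\to\R^+$ is Lipschitz with constant $L$, and $\alpha(0)=0$.
\item[(F)] $f:[0,1]\to[0,1]$ is Lipschitz and nondecreasing, with $f(0)=0$ and $f(1)=1$.
\item[(G)] $g$ is continuous on $[0,1]\times[0,M_1]\times[0,M_2]$, is of class $\Ck2$ in
$\xi$, vanishes for $\xi\in\{0,1\}$, and satisfies $|\p_\xi g|\le\gamma$ for some $\gamma>0$.
\end{description}

Function spaces are taken over $(0,1)$. The symbols $\scal\cdot\cdot$ and $\|\cdot\|$ denote
the scalar product and the norm of $\LL2$ or of $\LL2\times\R$. The state spaces and the
total population are
\[
\bZ=\{Y=(S,I)\in\LL2\times\R: S\ge0,\ I\ge0\},\quad
\bX=\bZ\cap(\HH1\times\R),\quad N(Y)=\scal S1+I .
\]
By \cite[Theorem~2.3 and Remark~2.3]{GRS}, for each $Y_o=(S_o,I_o)\in\bZ$ and each pair of
controls, \eqref{eq:system} has a unique solution $Y(t)\in\bZ$ with $Y(0)=Y_o$. It satisfies
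$I(t)\le N(Y_o)$ and
\begin{equation}\label{eq:char}
S(t,\xi)=S_o(X(0;t,\xi))\exp\Big(-\int_0^t\big[\big(f+\p_\xi g(\cdot,u(\tau))\big)(X(\tau;t,\xi))
+\alpha(I(\tau))\big]\dd\tau\Big),
\end{equation}
where $\tau\mapsto X(\tau;t,\xi)$ solves $\dot X=g(X,u(\tau))$ with $X(t;t,\xi)=\xi$. The cost is
\[
\cF(Y_o,u)=\int_0^\infty\e^{-\theta t}\ell(I(t),u(t))\dd t,\qquad
\ell(I,u)=\kappa(I+u_1)-u_2-\int_0^1g(\xi,u)\dd\xi .
\]
A map between control sets is \emph{non-anticipating} if, for every $t>0$, controls that
agree a.e.\ on $[0,t]$ have images that agree a.e.\ on $[0,t]$. Let $\Gamma$ and $\Delta$ be
the sets of such maps $\cU_2\to\cU_1$ and $\cU_1\to\cU_2$. The lower and upper values are
\[
V(Y_o)=\inf_{\cS_1\in\Gamma}\sup_{u_2\in\cU_2}\cF(Y_o,\cS_1(u_2),u_2),\qquad
U(Y_o)=\sup_{\cS_2\in\Delta}\inf_{u_1\in\cU_1}\cF(Y_o,u_1,\cS_2(u_1)).
\]
The dynamic programming principle \cite[Theorem~2.9]{GRS} states that, for $t>0$,
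\begin{equation}\label{eq:DPP}
V(Y_o)=\inf_{\cS_1\in\Gamma}\sup_{u_2\in\cU_2}
\Big\{\int_0^t\e^{-\theta\tau}\ell(I(\tau),u(\tau))\dd\tau+\e^{-\theta t}V(Y(t))\Big\},
\qquad u=(\cS_1(u_2),u_2).
\end{equation}
The same identity holds for $U$, with $\sup_\Delta\inf_{\cU_1}$ and $u=(u_1,\cS_2(u_1))$.

For $Y\in\bX$ and $P=(p,q)\in\LL2\times\R$, set
\begin{gather*}
b(Y,u)=\Big(\p_\xi(g(\cdot,u)S)+(f+\alpha(I))S,\ \beta I-\alpha(I)\scal S1\Big),\\
\cH(Y,P,u)=\scal{b(Y,u)}{P}-\ell(I,u),\qquad
\underline\cH=\min_{u_2}\max_{u_1}\cH,\qquad
\overline\cH=\max_{u_1}\min_{u_2}\cH .
\end{gather*}
If $p\in\HH1$, then $\scal{\p_\xi(gS)}p=-\scal S{gp'}$. We use this identity to define the
Hamiltonians also on $\bZ\times(\HH1\times\R)$, where they are continuous. It also shows
that $\cH$ is continuous in $u$, first for $p\in\HH1$ and then, by density, for $Y\in\bX$ and
$p\in\LL2$. For $H=\underline\cH$ or $H=\overline\cH$ we study
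\begin{equation}\label{eq:HJ}
\theta w+H(Y,\nabla w)=0,\qquad Y\in\bX .
\end{equation}

\begin{definition}\label{def:visc}
Give $\bX$ the topology of $\HH1\times\R$. A function $w$ that is continuous on $\bX$ is a
\emph{viscosity sub-solution} of~\eqref{eq:HJ} if
$\theta w(Y_o)+H(Y_o,\nabla\phi(Y_o))\le0$ whenever $\phi\in\Ck1(\LL2\times\R)$ and $w-\phi$
has a local maximum on $\bX$ at $Y_o$. It is a \emph{super-solution} if the opposite
inequality holds at local minima, and a \emph{solution} if it has both properties.
\end{definition}

\begin{remark}
This is \cite[Definition~2.10]{GRS}. The equation is written there on $\HH1\times\R$. We pose
it on $\bX$, because the cost and the values are defined for nonnegative data. Our results
do not depend on the meaning of ``local''. We verify the solution property at all
$\HH1$-local extrema, while the proof of comparison uses only global ones.
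\end{remark}

Let $e_0=1$, $e_k(\xi)=\sqrt2\cos(k\pi\xi)$ for $k\ge1$, and $\omega_k=(1+\pi^2k^2)^{1/2}$. For
$h\in\LL2$ put
\[
\hat h_k=\scal h{e_k},\qquad \|h\|_\sigma^2=\sum_{k\ge0}\omega_k^{2\sigma}\hat h_k^2,\qquad
|h|_K=\max_{0\le x\le1}\Big|\int_0^xh\dd\xi\Big| .
\]
Then $\|\cdot\|_1$ is the $\HH1$ norm and $\|\cdot\|_{-1}$ is its dual norm. H\"older's
inequality gives
\begin{equation}\label{eq:interp}
\|h\|_{-s\nu}\le\|h\|_{-s}^\nu\|h\|^{1-\nu}\qquad\text{for }s,\nu\in[0,1].
\end{equation}
By the Ascoli-Arzel\`a theorem, weak convergence in $\LL2$ implies convergence in the
Kolmogorov norm $|\cdot|_K$. We also write $|Y|_K=|S|_K+|I|$.

\begin{definition}\label{def:class}
Let $s\in[0,1]$ and $\nu\in(0,1]$. The class $\cC_{s,\nu}$ consists of the functions
$w:\bZ\to\R$ with the following properties.
\begin{enumerate}[label=(C\arabic*)]
\item $w$ is weakly sequentially continuous, and bounded on $\{N\le R\}$ for every $R$.
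\item For every $R\ge1$ there is $M$ such that
$|w(S,I)-w(\bar S,I)|\le M\|S-\bar S\|_{-s}^\nu$ whenever $S,\bar S\ge0$,
$\|S\|,\|\bar S\|\le R$ and $I\in\{0\}\cup[1/R,R]$.
\end{enumerate}
\end{definition}

Note that (C2) allows the H\"older constant to blow up as $I\to0^+$.

\subsection{Analytical results}

The first result is the stability estimate, with its consequences for the values.

\begin{theorem}\label{th:stability}
Assume \textup{($\alpha$)}, \textup{(F)} and \textup{(G)}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $R\ge1$ and $\eps>0$. There is $C=C(R,\eps,\beta,L)$ such that two solutions with
the same controls and with data $Y_o,\bar Y_o$ in $\bZ_R=\{Y\in\bZ:N(Y)\le R,\ I\ge1/R\}$
satisfy
\[
|I(t)-\bar I(t)|\le C\e^{\eps t}\,|Y_o-\bar Y_o|_K\qquad\text{for all }t\ge0 .
\]
\item For every $\theta>0$, the values $V$ and $U$ are Lipschitz for $|\cdot|_K$ on each
$\bZ_R$. They belong to $\cC_{s,\nu}$ whenever $s\nu<1/2$, and also to $\cC_{1,1/2}$.
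\end{enumerate}
\end{theorem}

The proof is in Section~\ref{ssec:stability}. We can now state the main result.

\begin{theorem}\label{th:main}
Assume \textup{($\alpha$)}, \textup{(F)} and \textup{(G)}. Let $\theta>0$, $s\in[0,1]$ and
$\nu\in(0,1]$, and let $(H,W)$ be either $(\underline\cH,V)$ or $(\overline\cH,U)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Suppose that $\nu(1+s)>1$. If $w\in\cC_{s,\nu}$ is a viscosity sub-solution and
$v\in\cC_{s,\nu}$ is a viscosity super-solution of~\eqref{eq:HJ}, then
\[
w\le W\le v\qquad\text{on }\bZ .
\]
If moreover $s\nu<1/2$, for instance if $\nu=1$ and $0<s<1/2$, then $W$ is the unique
viscosity solution in $\cC_{s,\nu}$.
\item Suppose that $\nu(1+s)\le1$. There is a bounded function $\chi:\LL2\to\R$, Lipschitz for
the $\LL1$ norm, such that the functions $W(S,I)+\lambda\chi(S)$, $\lambda\in\R$, are pairwise
distinct viscosity solutions of~\eqref{eq:HJ} in $\cC_{s,\nu}$.
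\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{ssec:existence}--\ref{ssec:nonuniqueness}.

\begin{remark}
The threshold reflects a scaling. An oscillation of frequency $k$ and amplitude $1/k$ has
size of order one in $\HH1$. It changes a test function by $o(1/k)$, and a function of
$\cC_{s,\nu}$ by $O(k^{-\nu(1+s)})$. The function $\chi$ changes by an amount of order exactly
$1/k$. As a result, for $\lambda\ne0$, no test function touches $W+\lambda\chi$ at a point of
$\bX$ with $S\ne0$.
\end{remark}

The last result addresses the question raised in the introduction of~\cite{GRS}. It is
proved in Section~\ref{ssec:value}.

\begin{theorem}\label{th:value}
Assume \textup{($\alpha$)}, \textup{(F)} and \textup{(G)}, and let $\theta>0$. Then $V\le U$ on
$\bZ$. If the Isaacs condition $\underline\cH=\overline\cH$ holds on $\bX\times(\LL2\times\R)$,
then $V=U$ on $\bZ$. This is the case if $g(\xi,u)=g_1(\xi,u_1)+g_2(\xi,u_2)$. The equality
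$V=U$ does not follow from \textup{($\alpha$)}, \textup{(F)} and \textup{(G)} alone.
\end{theorem}

\section{Proofs}\label{sec:proofs}

We begin with a standard observation. If $F$ is continuous on $[0,M_1]\times[0,M_2]$ and
$\varpi\ge0$ is integrable on $\R^+$, then
\begin{equation}\label{eq:static}
\inf_{\cS_1\in\Gamma}\sup_{u_2\in\cU_2}\int_0^\infty\varpi\,F(\cS_1(u_2),u_2)\dd t
=\Big(\int_0^\infty\varpi\dd t\Big)\max_{u_2}\min_{u_1}F .
\end{equation}
Constant controls $u_2$ give ``$\ge$''. For ``$\le$'', let $\cS_1(u_2)(t)$ be the smallest
minimizer of $F(\cdot,u_2(t))$, which is a lower semicontinuous function of $u_2(t)$. In the
same way, $\sup_\Delta\inf_{\cU_1}$ produces $\min_{u_1}\max_{u_2}F$.

The sets $\{I=0\}$ and $\{S=0\}$ are invariant for~\eqref{eq:system}. Hence, for $(H,W)$ as in
Theorem~\ref{th:main},
\begin{equation}\label{eq:faces}
W(S,0)=\frac{\ell_*}\theta,\qquad W(0,I)=\frac{\ell_*}\theta+\frac{\kappa I}{\theta+\beta},
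\qquad H((0,I),(p,q))=\beta Iq-\kappa I-\ell_* .
\end{equation}
Here $\ell_*=\max_{u_2}\min_{u_1}\ell(0,u)$ if $W=V$, and $\ell_*=\min_{u_1}\max_{u_2}\ell(0,u)$
if $W=U$.

\subsection{Proof of Theorem~\ref{th:stability}}\label{ssec:stability}

\begin{proof}[\textbf{Proof of (i)}]
\textbf{Step 1: Reduction to a planar system.} Set
\[
A(t)=\int_0^t\alpha(I)\dd\tau,\qquad
E(t,x)=\exp\Big(-\int_0^tf(X(\tau;0,x))\dd\tau\Big),\qquad \mu(t)=\scal{S_o}{E(t,\cdot)} .
\]
A change of variable in~\eqref{eq:char} gives, for continuous $\psi$,
\begin{equation}\label{eq:push}
\scal{S(t)}\psi=\e^{-A(t)}\int_0^1S_o(x)E(t,x)\psi(X(t;0,x))\dd x .
\end{equation}
Thus the mass of $S(t)$ is $m=\mu\e^{-A}$, and
\begin{equation}\label{eq:planar}
\dot I=-\beta I+\alpha(I)\mu(t)\e^{-A},\qquad\dot A=\alpha(I).
\end{equation}
The function $\mu$ is $\Ck1$, nonnegative and nonincreasing, and it is linear in $S_o$.

Since $f$ and $X(\tau;0,\cdot)$ are nondecreasing, the Lipschitz function $E(t,\cdot)$ is
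nonincreasing, with values in $[0,1]$. Integration by parts yields
\begin{equation}\label{eq:mu}
|\mu(t)-\bar\mu(t)|\le|S_o-\bar S_o|_K\Big(E(t,1)+\int_0^1|\p_xE|\dd x\Big)\le|S_o-\bar S_o|_K .
\end{equation}

We may assume that $\alpha\in\Ck1$. Indeed, extend $\alpha$ by zero to $\R$ and convolve it
with a mollifier supported in $(0,1/n)$. This preserves ($\alpha$) with the same $L$, and the
solutions of~\eqref{eq:planar} converge locally uniformly as $n\to\infty$.

For $\lambda\in[0,1]$, let now $(I,A)$ correspond to the datum
$\lambda Y_o+(1-\lambda)\bar Y_o\in\bZ_R$, and put $D=|Y_o-\bar Y_o|_K$. The derivatives
$z=\p_\lambda I$ and $y=\p_\lambda A$ solve
\begin{equation}\label{eq:lin}
\dot z=az+\alpha(I)\big(\e^{-A}\p_\lambda\mu-my\big),\qquad \dot y=\alpha'(I)z,\qquad
a\coloneqq-\beta+\alpha'(I)m .
\end{equation}
Here $|z(0)|\le D$, $y(0)=0$, and $|\p_\lambda\mu|\le D$ by~\eqref{eq:mu}. It suffices to prove
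that $|z(t)|\le C\e^{\eps t}D$ uniformly in $\lambda$.

\smallskip
\textbf{Step 2: The decreasing phase.} We have $\dot m\le-\alpha(I)m$, so
$\dot m+\dot I\le-\beta I$. Consequently
\[
m+I\le R,\qquad\int_0^\infty I\dd t\le R/\beta,\qquad |a|\le Q\coloneqq\beta+LR .
\]
Fix $\eta\in(0,1/R)$, to be chosen below, and let $t_0$ be the first time at which $I=\eta$.
Then $t_0\le R/(\beta\eta)$. The function $\rho=-\dot I=\beta I-\alpha(I)m$ satisfies
$\rho(t_0)\ge0$ and
\[
\dot\rho=a\rho-\alpha(I)\dot m\ge a\rho+\alpha(I)^2m .
\]
With $G(t,\tau)=\exp\int_\tau^ta$, we deduce that
\begin{equation}\label{eq:rho}
\rho(t)\ge G(t,\tau)\rho(\tau)+\int_\tau^tG(t,\sigma)\,\alpha(I(\sigma))^2m(\sigma)\dd\sigma,
\qquad t\ge\tau .
\end{equation}
In particular $\rho\ge0$ on $[t_0,\infty)$. On this interval $I$ is nonincreasing and $I\le\eta$.

\smallskip
\textbf{Step 3: A bound on $G$.} Let $C_0=4(1+\beta)R\,\e^{Q+2\beta}/\beta$. We claim that
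\begin{equation}\label{eq:kernel}
I(\tau)G(t,\tau)\le\min\{C_0,\ \eta\,\e^{Q(t-\tau)}\}\qquad\text{for }t\ge\tau\ge t_0 .
\end{equation}
The second bound is clear, and it implies the first when $t\le\tau+1$. Let $t\ge\tau+1$.
By~\eqref{eq:rho}, $\rho(t)$ is at least $G(t,\sigma)\rho(\sigma)$ for each
$\sigma\in[\tau,\tau+1]$, and it is also at least
$\int_\tau^{\tau+1}G(t,\sigma)\alpha(I)^2m\dd\sigma$. Since $G(t,\sigma)\ge\e^{-Q}G(t,\tau)$ for
these $\sigma$,
\[
2\rho(t)\ge\e^{-Q}G(t,\tau)\int_\tau^{\tau+1}\big(\rho+\alpha(I)^2m\big)\dd\sigma .
\]
The bounds $0\le\rho\le\beta R$ and $m\le R$ give
\[
\beta^2I^2=(\rho+\alpha(I)m)^2\le2(1+\beta)R\,\big(\rho+\alpha(I)^2m\big).
\]
Moreover $I(\sigma)\ge\e^{-\beta}I(\tau)$ on $[\tau,\tau+1]$, and
$\rho(t)\le\beta I(t)\le\beta I(\tau)$. Therefore
\[
2\beta I(\tau)\ge\e^{-Q-2\beta}\,G(t,\tau)\,\frac{\beta^2I(\tau)^2}{2(1+\beta)R}.
\]
As $I(\tau)>0$, this proves~\eqref{eq:kernel}.

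\smallskip
\textbf{Step 4: Conclusion.} By dominated convergence,
\[
J(\eta)\coloneqq\int_0^\infty\e^{-\eps\sigma}\min\{C_0,\eta\,\e^{Q\sigma}\}\dd\sigma\longrightarrow0
\qquad\text{as }\eta\to0 .
\]
Choose $\eta$ with $L^2RJ(\eta)\le\eps/2$. Gronwall's lemma, applied to~\eqref{eq:lin}, gives
$|z|+|y|\le C_1D$ on $[0,t_0]$, with $C_1=C_1(R,\eps,\beta,L)$.

For $T>t_0$ let $Z_T=\max_{[t_0,T]}\e^{-\eps(t-t_0)}|z(t)|$. Then
$|y(t)|\le C_1D+(L/\eps)Z_T\e^{\eps(t-t_0)}$ on $[t_0,T]$. Apply Duhamel's formula to $z$ from
time $t_0$, and use $\alpha(I)\le LI$, $I(t_0)=\eta$ and~\eqref{eq:kernel}. We get
\[
Z_T\le\frac{C_0C_1}\eta D+LJ(\eta)\Big((1+RC_1)D+\frac{RL}\eps Z_T\Big)\le C_2D+\frac12Z_T ,
\]
with $C_2=C_2(R,\eps,\beta,L)$. Hence $Z_T\le2C_2D$ for all $T$, as required.
\end{proof}

\begin{proof}[\textbf{Proof of (ii)}]
Let $W$ be $V$ or $U$. The costs of two data under the same controls differ by at most
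$\kappa\int_0^\infty\e^{-\theta t}|I-\bar I|\dd t$. So (i), with $\eps=\theta/2$, shows that $W$ is
Lipschitz for $|\cdot|_K$ on $\bZ_R$.

If $N(Y_o)\le R$, then $0\le I(t)\le\min\{R,I_o\e^{LRt}\}$. By~\eqref{eq:faces},
\[
|W(Y_o)-\ell_*/\theta|\le\kappa\int_0^\infty\e^{-\theta t}\min\{R,I_o\e^{LRt}\}\dd t .
\]
The right side is bounded, and it tends to $0$ with $I_o$. Together with the Lipschitz
estimate, this proves (C1).

As $W$ is constant on $\{I=0\}$, (C2) follows once we bound $|h|_K$ by a multiple of
$\|h\|_{-s}^\nu\|h\|^{1-\nu}$. Integrating the cosine series gives
$|h|_K\le C\sum_k|\hat h_k|/\omega_k$. If $s\nu<1/2$, the Cauchy-Schwarz inequality bounds this
sum by $C\|h\|_{-s\nu}$, and we apply~\eqref{eq:interp}. For $(s,\nu)=(1,1/2)$, we split the sum
at $k=n$ and bound it by $C(n^{1/2}\|h\|_{-1}+n^{-1/2}\|h\|)$. We then take
$n=\lfloor\|h\|/\|h\|_{-1}\rfloor\ge1$.
\end{proof}

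\subsection{The values as viscosity solutions}\label{ssec:existence}

The next statement is \cite[Theorem~2.11]{GRS}. We include a proof in the precise setting of
Definition~\ref{def:visc}. It uses no $\HH1$ estimate along trajectories, since (G) does not
bound $\p_\xi^2g$ uniformly in the controls.

\begin{proposition}\label{prop:existence}
For $(H,W)$ as in Theorem~\ref{th:main}, $W$ is a viscosity solution of~\eqref{eq:HJ}.
\end{proposition}

\begin{proof}
Let $W-\phi$ have a local maximum on $\bX$ at $Y_o$, and put $P=\nabla\phi(Y_o)$. All estimates
below hold as $t\to0^+$, uniformly in the controls.

\smallskip
\textbf{Step 1: Expansion of the trajectory.} Since $|g|\le\gamma$, we have
$|X(0;t,\xi)-\xi|\le\gamma t$, and hence
\[
|S_o(X(0;t,\xi))-S_o(\xi)|^2\le\gamma t\int_{\{x\in(0,1):\,|x-\xi|\le\gamma t\}}|S_o'(x)|^2\dd x .
\]
The integral of the right side over $\xi$ is at most $2\gamma^2t^2\|S_o'\|^2$. The exponential
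in~\eqref{eq:char} is $1+O(t)$. Therefore $\|Y(t)-Y_o\|\le Ct$. Furthermore,
\begin{equation}\label{eq:expansion}
\scal{Y(t)-Y_o}{P}=-\int_0^t\scal{b(Y_o,u(\tau))}{P}\dd\tau+o(t).
\end{equation}
Indeed, if $p\in\Ck1([0,1])$, then~\eqref{eq:push} gives
$\frac{\mathrm d}{\mathrm dt}\scal Sp=\scal S{gp'-(f+\alpha(I))p}$ a.e., and the error
in~\eqref{eq:expansion} is $O(t^2)$. The general case follows by density, because the left side
and the integral are linear in $P$ and bounded by $Ct\|P\|$.

\smallskip
\textbf{Step 2: The contact inequality.} We claim that
\begin{equation}\label{eq:contact}
W(Y(t))-W(Y_o)\le\scal{Y(t)-Y_o}P+o(t).
\end{equation}
Otherwise there are $c>0$, times $t_n\to0$, and states $Y_n=Y_o+t_nk_n$ reached at time $t_n$,
such that $k_n\rightharpoonup k$ and $W(Y_n)-W(Y_o)\ge t_n(\scal{k_n}P+c)$.

Let $\bX_o=\bX$ if $I_o>0$, and $\bX_o=\bX\cap\{I=0\}$ if $I_o=0$. Each $Y_n$ lies in the closure
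of $\bX_o$ in $\LL2\times\R$. On this closure, $W$ is Lipschitz for $|\cdot|_K$ near $Y_o$, by
Theorem~\ref{th:stability} and~\eqref{eq:faces}. The cone
$\mathcal T=\bigcup_{\lambda>0}\lambda(\bX_o-Y_o)$ is convex and $k_n\in\overline{\mathcal T}$, so
$k\in\overline{\mathcal T}$.

For $k'\in\mathcal T$, the points $Y_o+t_nk'$ eventually lie in $\bX_o$, and they converge to $Y_o$
in $\HH1\times\R$. Thus
\[
W(Y_n)\le W(Y_o+t_nk')+Ct_n|k_n-k'|_K\le W(Y_o)+t_n\scal{k'}P+Ct_n|k_n-k'|_K+o(t_n),
\]
with $C$ independent of $k'$. In the limit, $\scal kP+c\le\scal{k'}P+C|k-k'|_K$. Letting $k'\to k$
gives a contradiction.

\smallskip
\textbf{Step 3: Conclusion.} Take $W=V$. By~\eqref{eq:DPP}, the continuity of $V$,
\eqref{eq:contact}, \eqref{eq:expansion} and~\eqref{eq:static},
\begin{align*}
\theta tV(Y_o)&=\inf_\Gamma\sup_{\cU_2}\Big\{\int_0^t\ell(I_o,u)\dd\tau+V(Y(t))-V(Y_o)\Big\}+o(t)\\
&\le\inf_\Gamma\sup_{\cU_2}\Big\{-\int_0^t\cH(Y_o,P,u)\dd\tau\Big\}+o(t)
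=-t\,\underline\cH(Y_o,P)+o(t).
\end{align*}
This is the sub-solution inequality. At a local minimum, Step~2 applied to $-W$ and $-\phi$
reverses~\eqref{eq:contact}, and hence the last inequality. For $U$, replace
$\inf_\Gamma\sup_{\cU_2}$ by $\sup_\Delta\inf_{\cU_1}$.
\end{proof}

\subsection{The comparison principle}\label{ssec:comparison}

Since $g$ vanishes at $\xi=0$ and $\xi=1$, integration by parts gives, for $h\in\HH1$ and
$\psi\in\HH2$,
\begin{align}
|\scal{\p_\xi(gh)}h|&=\frac12\Big|\int_0^1\p_\xi g\;h^2\dd\xi\Big|\le\frac\gamma2\|h\|^2,
\label{eq:ibp0}\\
|\scal{g\psi'}{\psi-\psi''}|&=\frac12\Big|\int_0^1\p_\xi g\,\big((\psi')^2-\psi^2\big)\dd\xi\Big|
\le\frac\gamma2\|\psi\|_1^2 .\label{eq:ibp1}
\end{align}
Here and below $g=g(\cdot,u)$, and all estimates are uniform in $u$.

\subsubsection{A smooth exact penalization}

For $r\ge0$, the ball $D_r=\{T\in\HH1:\|T\|_1\le r\}$ is closed and convex in $\LL2$. Let $\Pi_r$
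be the $\LL2$ projection onto $D_r$, and let $d_r(S)=\|S-\Pi_rS\|$. This distance is
nonincreasing in $r$, and $d_0(S)=\|S\|$.

\begin{lemma}\label{lem:proj}
Let $r>0$, $S\in\LL2$ and $T=\Pi_rS$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $d_{r'}(T)\le d_{r'}(S)$ for all $r'\ge0$. If $S\ge0$, then $T\ge0$ and
$\scal T1\le\scal S1$.
\item $(r-r')\|S-T\|_{-1}\le d_r(S)\,d_{r'}(S)$ for $0\le r'<r$.
\item If $S\in\HH1$, then $|\scal{\p_\xi(gS)}{S-T}|\le2\gamma\|S\|\,d_r(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $S\notin D_r$. Put $h=S-T$. For $\tau>0$ let
$J_\tau S=\sum_k(1+\tau\omega_k^2)^{-1}\hat S_ke_k$, so that
$\scal{S-J_\tau S}{\psi}=\tau\scal{J_\tau S}\psi_{\HH1}$ for all $\psi\in\HH1$. By continuity there
is $\tau>0$ with $\|J_\tau S\|_1=r$. For this $\tau$ we have
$\scal{S-J_\tau S}{\psi-J_\tau S}\le0$ for all $\psi\in D_r$. Hence $T=J_\tau S\in\HH2$, and
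\begin{equation}\label{eq:lagrange}
h=\tau(T-T''),\qquad \tau\|T\|_1^2=\scal hT .
\end{equation}

(i) The linear map $J_\tau$ is a contraction of $\LL2$ and sends $D_{r'}$ into itself. This gives
the first claim. Suppose $S\ge0$. The positive part $T^+$ lies in $D_r$ and
$\|S-T^+\|\le\|S-T\|$, so $T=T^+$. Finally, $\hat T_0=\hat S_0/(1+\tau)$.

(ii) If $\|\psi\|_1\le1$, then $\Pi_{r'}S+(r-r')\psi\in D_r$. The variational inequality for the
projection gives
\[
(r-r')\scal h\psi\le\scal h{T-\Pi_{r'}S}=\scal h{S-\Pi_{r'}S}-\|h\|^2\le d_r(S)d_{r'}(S).
\]

(iii) By~\eqref{eq:lagrange},
\[
\scal{\p_\xi(gS)}h=\scal{\p_\xi(gh)}h+\scal{T\p_\xi g}h+\tau\scal{gT'}{T-T''} .
\]
By \eqref{eq:ibp0}, \eqref{eq:ibp1} and~\eqref{eq:lagrange}, the modulus of this sum is at most
$\frac\gamma2\|h\|^2+\frac{3\gamma}2\|T\|\|h\|$. Both $\|h\|$ and $\|T\|$ are at most $\|S\|$.
\end{proof}

The condition $\nu(1+s)>1$ enters the comparison proof only through the next lemma.

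\begin{lemma}\label{lem:penalty}
Let $s\in[0,1]$ and $\nu\in(0,1]$ satisfy $\nu(1+s)>1$, and let $c,R,M>0$. There is a convex
function $\Psi\in\Ck1(\LL2)$ with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $0\le\Psi(S)\le c\|S\|$, $\|\nabla\Psi(S)\|\le c$ and $\Psi(\Pi_rS)\le\Psi(S)$, for all
$S\in\LL2$ and $r>0$.
\item $|\scal{\p_\xi(gS)}{\nabla\Psi(S)}|\le2\gamma c\|S\|$ for all $S\in\HH1$.
\item If $\|S\|\le R$ and $\Psi(S)-\Psi(\Pi_rS)\le M\|S-\Pi_rS\|_{-s}^\nu$ for all $r>0$, then
$S\in\HH1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\sigma=\nu(1+s)-1\in(0,1]$ and $\lambda=4^{-1/\sigma}$. Since $s>0$, we can define
\[
r_*=\Big(\frac{16MR^\sigma}{c\lambda}\Big)^{1/(s\nu)},\qquad r_j=(1-2^{-j})r_*,\qquad
\eta_j=R\lambda^j\qquad(j\ge0),
\]
and
\[
\Psi(S)=c\sum_{j\ge1}2^{-j}\Big(\sqrt{d_{r_j}(S)^2+\eta_j^2}-\eta_j\Big).
\]
Each term is a convex nondecreasing function of the convex function $d_{r_j}$. The function
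$d_r^2$ is $\Ck1$, with gradient $2(S-\Pi_rS)$. So $\Psi$ is convex and $\Ck1$, and its gradient is
the uniformly convergent series
\[
\nabla\Psi(S)=c\sum_{j\ge1}2^{-j}\frac{S-\Pi_{r_j}S}{\sqrt{d_{r_j}(S)^2+\eta_j^2}} .
\]
Properties (i) and (ii) now follow from Lemma~\ref{lem:proj}(i) and (iii).

Let $S$ be as in (iii), and write $\delta_j=d_{r_j}(S)$. We show by induction that
$\delta_j\le2\eta_j$. This holds for $j=0$. Assume it for $j-1$. By~\eqref{eq:interp},
Lemma~\ref{lem:proj}(ii) and $\delta_j\le\delta_{j-1}$,
\[
\|S-\Pi_{r_j}S\|_{-s}\le\delta_j^{1-s}\Big(\frac{2^j\delta_j\delta_{j-1}}{r_*}\Big)^s
\le(2\eta_{j-1})^{1+s}\,2^{js}r_*^{-s}.
\]
When $S$ is replaced by $\Pi_{r_j}S$, the $j$-th term of $\Psi$ becomes zero and no other term
increases. Therefore
\[
c\,2^{-j}(\delta_j-\eta_j)\le\Psi(S)-\Psi(\Pi_{r_j}S)\le4M\eta_{j-1}^{1+\sigma}\,2^jr_*^{-s\nu}.
\]
Since $4^j\eta_{j-1}^\sigma=4R^\sigma$ and $\eta_{j-1}=\eta_j/\lambda$, the choice of $r_*$ gives
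$\delta_j-\eta_j\le\eta_j$. This completes the induction. It follows that
$d_{r_*}(S)\le\delta_j\to0$, so $S\in D_{r_*}\subset\HH1$.
\end{proof}

\subsubsection{Doubling the variables}

Let $Bh=\sum_k\omega_k^{-2}\hat h_ke_k$. Then $\psi=Bh$ lies in $\HH2$, solves $\psi-\psi''=h$, and
has $\|\psi\|_1=\|h\|_{-1}$. Put
\[
|Y|_*^2=\|S\|_{-1}^2+I^2,\qquad\bB Y=(BS,I).
\]
The function $\frac12|Y|_*^2$ is weakly sequentially continuous and $\Ck1$ on $\LL2\times\R$, with
gradient $\bB Y$. For $\delta>0$ and a nondecreasing $\Theta\in\Ck1(\R;\R^+)$, set
\[
\Lambda(Y)=\Theta(N(Y))+\delta\log(1+\|S\|^2).
\]
On $\bX$ we have $\scal{b}{(1,1)}=\scal fS+\beta I\ge0$. By~\eqref{eq:ibp0}, we also have
$\scal b{(S,0)}\ge-\frac\gamma2\|S\|^2$. Hence
\begin{equation}\label{eq:lyap}
\scal{b(Y,u)}{\nabla\Lambda(Y)}\ge-\gamma\delta\qquad\text{for }Y\in\bX .
\end{equation}
We say that $\Theta$ \emph{dominates} $w$ if $|w|+N-\Theta(N)$ is bounded above on $\bZ$. In this
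case $\pm w-\Lambda$ is bounded above and has bounded superlevel sets in $\bZ$.

The next lemma extends the viscosity inequality to contact points outside $\bX$. In it, $H$ is
any function obtained from $\scal bP\pm\ell$ by a minimum in one control and a maximum in the
other. This family contains $\underline\cH$ and $\overline\cH$, and it is stable under
$H\mapsto-H(Y,-P)$.

\begin{lemma}\label{lem:extension}
Let $w\in\cC_{s,\nu}$, with $\nu(1+s)>1$, be a sub-solution of~\eqref{eq:HJ} dominated by
$\Theta$. Let $\eps>0$ and $Y'\in\bZ$. If $Y^\circ$ maximizes
$w(Y)-\frac1{2\eps}|Y-Y'|_*^2-\Lambda(Y)$ over $\bZ$, then
\[
\theta w(Y^\circ)+H\big(Y^\circ,\bB(Y^\circ-Y')/\eps\big)\le\gamma\delta .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Localization.} Define
\[
\varphi(Y)=\frac1{2\eps}|Y-Y'|_*^2+|Y-Y^\circ|_*^2,\qquad\Phi=w-\varphi-\Lambda .
\]
On $\bZ$, the function $\Phi$ is weakly sequentially upper semicontinuous and has bounded
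superlevel sets. Its only maximizer is $Y^\circ$. Choose $R\ge1$ such that $\|S\|,I\le R$ on
$\Omega=\{Y\in\bZ:\Phi(Y)\ge\Phi(Y^\circ)-1\}$.

Let $(S,I)\in\Omega$ and $r>0$. By Lemma~\ref{lem:proj}(i), we have $(\Pi_rS,I)\in\bZ$,
$\|\Pi_rS\|\le R$ and $\Lambda(\Pi_rS,I)\le\Lambda(S,I)$. On bounded sets, $\varphi$ is Lipschitz in
$S$ for $\|\cdot\|_{-1}$, hence $\nu$-H\"older for $\|\cdot\|_{-s}$. Together with (C2), this gives
\begin{equation}\label{eq:holder}
\Phi(S,I)-\Phi(\Pi_rS,I)\le M\|S-\Pi_rS\|_{-s}^\nu .
\end{equation}
One constant $M=M_0$ serves for all points of $\Omega$ with $I=0$. For each $\iota\in(0,1)$, one
constant $M=M_\iota$ serves for all points of $\Omega$ with $I\ge\iota$. These constants do not
depend on $r$.

\smallskip
\textbf{Step 2: A maximum point in $\bX$.} Fix $0<c\le1/(2R)$. If $\Psi$ is convex and continuous
with $0\le\Psi(S)\le2c\|S\|$, then $\Phi-\Psi$ attains its maximum on $\bZ$. Every maximizer $Y$
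satisfies
\begin{equation}\label{eq:almost}
\Phi(Y)\ge\Phi(Y^\circ)-2cR,
\end{equation}
and thus lies in $\Omega$. By maximality, it also satisfies
\begin{equation}\label{eq:maximality}
\Psi(S)-\Psi(\Pi_rS)\le\Phi(S,I)-\Phi(\Pi_rS,I)\qquad\text{for all }r>0 .
\end{equation}
Let $\Psi_0$ be given by Lemma~\ref{lem:penalty} for $(c,R,M_0)$, and put $\Phi_0=\Phi-\Psi_0$.

Suppose first that some maximizer $Y_c=(S_c,I_c)$ of $\Phi_0$ has $I_c=0$. We set $\Psi=\Psi_0$.
Then \eqref{eq:holder}, \eqref{eq:maximality} and Lemma~\ref{lem:penalty}(iii) give $Y_c\in\bX$.

Suppose now that no maximizer of $\Phi_0$ has $I=0$. By weak compactness, no maximizing sequence
has $I\to0$. So there are $\iota\in(0,1)$ and $c'\in(0,c]$ such that
\[
\Phi_0<\max\Phi_0-c'R\qquad\text{on }\{I<\iota\}.
\]
Let $\Psi_1$ be given by Lemma~\ref{lem:penalty} for $(c',R,M_\iota)$. Set $\Psi=\Psi_0+\Psi_1$, and
let $Y_c$ maximize $\Phi-\Psi$. Comparing $Y_c$ with a maximizer of $\Phi_0$, we find
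$\Phi_0(Y_c)\ge\max\Phi_0-c'R$. Hence $I_c\ge\iota$. Since $\Psi_0(\Pi_rS_c)\le\Psi_0(S_c)$,
\eqref{eq:holder} and~\eqref{eq:maximality} give
\[
\Psi_1(S_c)-\Psi_1(\Pi_rS_c)\le M_\iota\|S_c-\Pi_rS_c\|_{-s}^\nu\qquad\text{for all }r>0 .
\]
Again $Y_c\in\bX$.

\smallskip
\textbf{Step 3: Passage to the limit.} The function $\phi=\varphi+\Lambda+\Psi$ is $\Ck1$ on
$\LL2\times\R$, and $w-\phi$ has a global maximum on $\bX$ at $Y_c$. By Lemma~\ref{lem:penalty}(i)
and (ii),
\[
|\scal{b(Y_c,u)}{(\nabla\Psi(S_c),0)}|\le C_Rc,\qquad C_R=2R(2\gamma+1+LR).
\]
The sub-solution property and~\eqref{eq:lyap} therefore yield
\begin{equation}\label{eq:approx}
\theta w(Y_c)+H(Y_c,\nabla\varphi(Y_c))\le\gamma\delta+C_Rc .
\end{equation}
Let $c\to0$. By~\eqref{eq:almost}, $\Phi(Y_c)\to\Phi(Y^\circ)$. Every weak cluster point of $Y_c$
then maximizes $\Phi$, so $Y_c\rightharpoonup Y^\circ$. All terms of $\Phi$ except the logarithm are
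weakly sequentially continuous. Hence $\|S_c\|\to\|S^\circ\|$, and $Y_c\to Y^\circ$ strongly.
Finally, $\nabla\varphi(Y_c)\to\bB(Y^\circ-Y')/\eps$ in $\HH1\times\R$. As $H$ is continuous on
$\bZ\times(\HH1\times\R)$, we can pass to the limit in~\eqref{eq:approx}.
\end{proof}

\begin{proposition}\label{prop:comparison}
Let $H$ be $\underline\cH$ or $\overline\cH$. Let $w\in\cC_{s,\nu}$ be a sub-solution and
$v\in\cC_{s',\nu'}$ a super-solution of~\eqref{eq:HJ}, with $\nu(1+s)>1$ and $\nu'(1+s')>1$. Then
$w\le v$ on $\bZ$.
\end{proposition}

\begin{proof}
Suppose that $w(Y^*)-v(Y^*)=2a>0$. By (C1), we can choose $\Theta$ dominating $w$ and $v$, with
$\Theta(N(Y^*))=0$. Then choose $\delta>0$ such that $2\Lambda(Y^*)\le a$ and
$2\gamma\delta<\theta a$. The function
\[
(Y,\bar Y)\longmapsto w(Y)-v(\bar Y)-\frac1{2\eps}|Y-\bar Y|_*^2-\Lambda(Y)-\Lambda(\bar Y)
\]
attains its maximum $m_\eps\ge a$ over $\bZ\times\bZ$ at some $(Y_\eps,\bar Y_\eps)$. These points
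are bounded independently of $\eps$. The numbers $m_\eps$ are monotone in $\eps$, so they converge
as $\eps\to0$. Since $m_{2\eps}\ge m_\eps+\frac1{4\eps}|Y_\eps-\bar Y_\eps|_*^2$, we get
\begin{equation}\label{eq:vanish}
\eps^{-1}|Y_\eps-\bar Y_\eps|_*^2\longrightarrow0 .
\end{equation}

We drop the index $\eps$ and put $P=\bB(Y-\bar Y)/\eps$. Apply Lemma~\ref{lem:extension} to $w$,
and to $-v$, which is a sub-solution for the Hamiltonian $-H(\cdot,-\,\cdot)$. Adding the two
inequalities, we obtain
\begin{equation}\label{eq:doubling}
\theta a\le\theta\big(w(Y)-v(\bar Y)\big)\le2\gamma\delta+\max_u|\cH(Y,P,u)-\cH(\bar Y,P,u)| .
\end{equation}
Write $h=S-\bar S$, $\psi=Bh$ and $i=I-\bar I$. Then
\begin{align*}
\eps\big(\cH(Y,P,u)-\cH(\bar Y,P,u)+\kappa i\big)
={}&-\scal h{g\psi'}+\scal h{(f+\alpha(I))\psi}+\beta i^2-i\,\alpha(I)\scal h1\\
&+\big(\alpha(I)-\alpha(\bar I)\big)\big(\scal{\bar S}\psi-i\scal{\bar S}1\big).
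\end{align*}
By~\eqref{eq:ibp1}, the first term has modulus at most $\frac\gamma2\|h\|_{-1}^2$. Each other term
has modulus at most $C|Y-\bar Y|_*^2$, with $C$ independent of $\eps$. Indeed, multiplication by
the Lipschitz function $f$ is bounded on $\HH1$, $\alpha$ is Lipschitz, $\|\psi\|_1=\|h\|_{-1}$, and
$|\scal h1|\le\|h\|_{-1}$. By~\eqref{eq:vanish}, the maximum in~\eqref{eq:doubling} tends to zero.
Thus $\theta a\le2\gamma\delta$, contrary to the choice of $\delta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:main}(i)}]
By Theorem~\ref{th:stability} and Proposition~\ref{prop:existence}, $W$ is a solution in
$\cC_{1/4,1}$. Apply Proposition~\ref{prop:comparison} to the pairs $(w,W)$ and $(W,v)$. If
$s\nu<1/2$, then $W\in\cC_{s,\nu}$ by Theorem~\ref{th:stability}, which gives the last claim.
\end{proof}

\subsection{Failure of uniqueness}\label{ssec:nonuniqueness}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:main}(ii)}]
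\textbf{Step 1: Construction.} Split the powers of two into $K_+=\{4^j:j\ge0\}$ and
$K_-=\{2\cdot4^j:j\ge0\}$. For integers $n,m\ge1$ define
\[
\chi^\pm_{n,m}(S)=\sup_{k\in K_\pm,\ k\ge m}\min\Big\{\Big(|\hat S_k|-\frac1{nk}\Big)^+,\ \frac1k\Big\},
\qquad
\chi=\sum_{n,m\ge1}2^{-n-m}\big(\chi^+_{n,m}-\chi^-_{n,m}\big).
\]
Then $|\chi|\le1$ and $\chi(0)=0$. The $k$-th entry of each supremum is a $1$-Lipschitz function of
$\hat S_k$ with values in $[0,1/k]$. Using $\omega_k\le4k$, we find
\[
|\chi(S+h)-\chi(S)|\le2\sup_{k\ge1}\min\{|\hat h_k|,1/k\}
\le2\sup_{k\ge1}\big(k^{-s}|\hat h_k|\big)^{\frac1{1+s}}\le8\|h\|_{-s}^{\frac1{1+s}}
\]
for every $s\in[0,1]$. The first inequality shows that $\chi$ is Lipschitz for the $\LL1$ norm. The
case $s=1$ shows that it is weakly sequentially continuous. Thus $\chi\in\cC_{s,\nu}$ whenever
$\nu(1+s)\le1$. For such exponents, either $s\nu<1/2$ or $(s,\nu)=(1,1/2)$. So
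$W+\lambda\chi\in\cC_{s,\nu}$ by Theorem~\ref{th:stability}.

The case $\lambda=0$ is Proposition~\ref{prop:existence}. Let $\lambda\ne0$, and suppose that
$W+\lambda\chi-\phi$ has a local extremum on $\bX$ at $Y_o$, with $\phi\in\Ck1(\LL2\times\R)$.

\smallskip
\textbf{Step 2: Necessarily $S_o=0$.} Assume $S_o\ne0$. As $S_o$ is continuous, there is a smooth
$\zeta\ge0$ with integral one and compact support in $\{\xi\in(0,1):S_o(\xi)>0\}$. Let
$h^k=\zeta e_k$ for $k\in K_+\cup K_-$. These functions are uniformly bounded, converge weakly to
zero, and satisfy $\|h^k\|_1\le C_\zeta k$. Moreover
\[
\scal{h^k}{e_l}=\int_0^1\zeta(\xi)\big[\cos((k-l)\pi\xi)+\cos((k+l)\pi\xi)\big]\dd\xi .
\]
Distinct powers of two satisfy $|k\pm l|\ge k/2$. By the Riemann-Lebesgue lemma, as $k\to\infty$,
\[
\scal{h^k}{e_k}\to1,\qquad
\eps_k\coloneqq\sup_{l\in K_+\cup K_-,\ l\ne k}|\scal{h^k}{e_l}|\to0 .
\]

Set $S^k=S_o+\frac3{nk}h^k$, so that $\|S^k-S_o\|_1\le3C_\zeta/n$, and $S^k\ge0$ for large $k$. Fix
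$n$ so large that $(S^k,I_o)$ lies, for all large $k$, in the neighbourhood on which $Y_o$ is
extremal. Since $S_o\in\HH1$, we have $l\scal{S_o}{e_l}\to0$. So we can fix $m$ with
$\chi^\pm_{n,m}(S_o)=0$, and for large $k$,
\[
|\scal{S^k}{e_k}|\ge\frac2{nk}\ge|\scal{S_o}{e_k}| .
\]

Let $k\in K_+$ be large, and pass from $S_o$ to $S^k$. In each supremum, the entries with index
$l\ne k$ change by at most $3\eps_k/k$, and the entry with index $k$, if present, does not decrease.
Hence every $\chi^-_{n',m'}$ changes by at most $3\eps_k/k$, and every $\chi^+_{n',m'}$ decreases by
at most $3\eps_k/k$. The particular term $\chi^+_{n,m}$ grows from $0$ to at least $1/(nk)$. The case
$k\in K_-$ is symmetric. We conclude that
\begin{equation}\label{eq:jump}
\liminf_{K_\pm\ni k\to\infty}\ \pm k\big(\chi(S^k)-\chi(S_o)\big)\ge\frac{2^{-n-m}}n>0 .
\end{equation}

On the other hand, $\phi(S^k,I_o)-\phi(Y_o)=o(1/k)$, because $\phi$ is Fr\'echet differentiable and
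$h^k\rightharpoonup0$. Also $W(S^k,I_o)-W(Y_o)=o(1/k)$. For $I_o>0$ this follows from
Theorem~\ref{th:stability} and $|h^k|_K\to0$, and for $I_o=0$ from~\eqref{eq:faces}.
By~\eqref{eq:jump}, the increments of $W+\lambda\chi-\phi$ from $Y_o$ to $(S^k,I_o)$ take both
strict signs. This contradicts extremality.

\smallskip
\textbf{Step 3: The equation holds when $S_o=0$.} Let $q=\p_I\phi(0,I_o)$. The function
$I\mapsto W(0,I)-\phi(0,I)$ has a local extremum on $\R^+$ at $I_o$. By~\eqref{eq:faces}, either
$I_o=0$ or $q=\kappa/(\theta+\beta)$. In both cases, since $\chi(0)=0$,
\[
\theta(W+\lambda\chi)(Y_o)+H(Y_o,\nabla\phi(Y_o))
=\frac{\theta\kappa I_o}{\theta+\beta}+\beta I_oq-\kappa I_o=0 .
\]
So $W+\lambda\chi$ is a viscosity solution. Finally, the derivation of~\eqref{eq:jump} is valid for
any nonzero $S_o\ge0$ in $\HH1$ and any $n$. Thus $\chi$ does not vanish identically on $\bX$, and
these solutions are pairwise distinct.
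\end{proof}

\subsection{The value of the game}\label{ssec:value}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:value}}]
Both values belong to $\cC_{1/4,1}$. Since $\overline\cH\le\underline\cH$, the function $V$ is a
sub-solution for $\overline\cH$, and Theorem~\ref{th:main}(i) gives $V\le U$. Under the Isaacs
condition, $V$ is also a super-solution for $\overline\cH$, so $V=U$. If
$g=g_1(\xi,u_1)+g_2(\xi,u_2)$, then $\cH$ is the sum of a function of $u_1$ and a function of $u_2$,
and the Isaacs condition holds.

For the last claim, take $\kappa=M_1=M_2=1$ and $g=-12\,\xi(1-\xi)(u_1-u_2)^2$, which satisfies (G).
Then $\ell(0,u)=u_1-u_2+2(u_1-u_2)^2$. This function vanishes for $u_1=u_2$, while
\[
\ell(0,u_1,0)+\ell(0,u_1,1)=4u_1^2-2u_1+1\ge\tfrac34 .
\]
By~\eqref{eq:faces}, $\theta V(S,0)\le0$ and $\theta U(S,0)\ge3/8$ for every $S$. By continuity,
$V(S,I)<U(S,I)$ also for all sufficiently small $I>0$.
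\end{proof}

\end{document}
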